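# Rational curves and minimax rates for latent treatment-effect laws with incomplete proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

With two proxies of full rank, the law of treatment effects over $k$ latent classes can be estimated at rate $n^{-1/2}$ in Wasserstein distance, even when effects collide. For an ordinary $k$-component mixture the rate is $n^{-1/(4k-2)}$. This paper determines the rate for every pair of categorical proxies with positive level probabilities, when each unit carries $m$ confounded treatment–outcome records. The conditional proxy laws form $k$ points, one per class. Let $\deg$ be the least degree of a real rational curve through these points, limits allowed, and put $\ell=2k-1-\deg$. The effect law and the average effect are identified throughout a neighbourhood of this proxy design exactly when $m\ge\ell$. Their minimax rates are then $n^{-1/(2\ell)}$ and $n^{-1/2}$. For almost every pair of $d$-level proxies with $d\le k$, the exponent $\ell$ is of order $k/d$.

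A second stability theorem requires no rank, mass or separation margin. It gives one estimator and one honest confidence set that adapt to all singular values of both proxies. Matching lower bounds hold uniformly in these singular values and for every $k$.

## 1 Introduction

Proxy methods adjust for a hidden confounder by inverting the conditional laws of two auxiliary measurements [Kuroki and Pearl, 2014, Miao et al., 2018]. When the confounder $U$ takes $k$ values, they also identify the quotient latent-effect law
$$\nu_P=\sum_{u=1}^k p_u\delta_{\tau_u},\qquad \tau_u=E[Y(1)-Y(0)\mid U=u],$$
where $p_u$ is the mass of class $u$ [Mazaheri et al., 2025, Virk et al., 2026].

CausalSmith [2026] showed that $\nu_P$ is estimable at rate $n^{-1/2}$ in the Wasserstein distance $W_1$, uniformly over collisions, if both proxy matrices have rank $k$ with a known margin. That paper contrasts this rate with the much slower rates of ordinary mixtures, and it lists adaptation to unknown margins as open. Two questions follow. Which property of the proxies sets the exponent? What can be learned when the rank condition is weak or false, as it is for every proxy with fewer than $k$ levels?

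This paper answers both in an experiment that contains the two extremes. Each unit, such as a patient or a site, has a latent class, two baseline proxies and $m$ treatment–outcome records. The outcome laws are nonparametric. With $m=1$ this is a proximal model. With constant proxies it is a finite mixture with grouped observations.

The first main result is geometric. Let $A_u$ and $B_u$ be the proxy means in class $u$, and call $D=(A,B)$ the design. Let $\deg D$ be the least total degree of a real rational curve through the points $(A_u,B_u)$, limits allowed. Theorems 1 and 4 show that the minimax $W_1$ risk near $D$ is of exact order
$$n^{-1/(2\ell(D))},\qquad \ell(D)=2k-1-\deg D,$$
provided $m\ge\ell(D)$. With fewer records, identification of the average effect fails in every neighbourhood of $D$. Constant proxies have degree $0$ and complete proxies have degree $2k-2$, which accounts for both known rates. In between, rank does not determine the exponent. Two proxies of rank $k/2$ can have $\ell=k+1$, whereas almost every pair with $k/2$ levels has $\ell\le6$.

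The second main result concerns weak proxies. Let $\alpha_r$ and $\beta_s$ be lower bounds on the mass-weighted singular values of the two proxy matrices. Theorems 2, 3 and 5 show that the minimax risk is of order
$$1\wedge\min_{r+s+m\ge 2k+1}\big(\sqrt n\,\alpha_r\beta_s\big)^{-1/(2k+1-r-s)}.$$
The constants do not depend on the singular values. Neither the estimator nor the confidence set needs to know them.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the upper bounds and the confidence set. Section 6 gives the matching lower bounds, and Section 7 discusses extensions. Proofs are in the appendices.

## 2 Related work

The causal starting point is CausalSmith [2026], which builds on the spectral identification of Virk et al. [2026]. Both assume two proxies of rank $k$. Saha et al. [2026] use three proxies with linearly independent conditional laws. The nearest-summary estimator and summary-inversion confidence set below follow CausalSmith [2026] and the moment projection of Wu and Yang [2020]. The new part is the stability theory that governs them.

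For mixtures without proxies, Heinrich and Kahn [2018] found the rate $n^{-1/(4k-2)}$, and Wu and Yang [2020] attained it for Gaussian mixtures by moment comparison. Le et al. [2026] refine these rates, and Nguyen and Wei [2026] survey the area. The need for $2k-1$ observations per group is classical [Teicher, 1963, Rabani et al., 2014].

| result | proxies | outcome data | $W_1$ rate |
|---|---|---|---|
| Heinrich and Kahn [2018] | none | parametric kernel | $n^{-1/(4k-2)}$ |
| CausalSmith [2026] | both of rank $k$, known margins | one record | $n^{-1/2}$, converse for $k=2$ |
| Theorem 4 | any interior design $D$ | $m\ge\ell(D)$ records | $n^{-1/(2\ell(D))}$, sharp |
| Theorems 3 and 5 | unknown ranks and strengths | any $m$ | second rate formula of Section 1, sharp |

Identification from rank-deficient views is usually derived from Kruskal's theorem [Kruskal, 1977, Allman et al., 2009]. Its quantitative versions [Bhaskara et al., 2014, Gordon et al., 2023] recover all parameters under separation or Kruskal-rank conditions. Here the outcome parameters may collide arbitrarily, and the full model need not be identified.

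The proofs borrow several ideas. Continuing a matrix moment sequence by left and right recurrences comes from partial realization theory [Tether, 1970]. The link between linear systems and rational curves is due to Martin and Hermann [1978]. The degeneration step in Lemma 2 is an elementary analogue of bubbling for stable maps [Fulton and Pandharipande, 1997]. The lower bounds combine moment matching, as in Heinrich and Kahn [2018], with the idea of placing all views on one curve, which Derksen [2013] used to show that Kruskal's inequality is sharp.

## 3 Setup and assumptions

Fix integers $k\ge2$ and $m,d_x,d_z\ge1$, and constants $L\ge2$ and $0<\pi_0\le1/4$. Positive constants $c,C$ depend only on these unless stated otherwise. Vectors and tensors carry Euclidean norms, and matrices carry operator norms.

A unit has a class $U\in\{1,\dots,k\}$, proxies $Z\in\mathbb R^{d_z}$ and $X\in\mathbb R^{d_x}$, and records $(T_i,Y_i(0),Y_i(1))$ for $i\le m$, with $T_i$ binary. The data are $n$ independent copies of $(Z,X,(T_i,Y_i)_{i\le m})$, where $Y_i=Y_i(T_i)$.

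**Assumption 1** (Latent independence). Given $U$, the two proxies and the $m$ records are mutually independent, the records are identically distributed, and $Y_i(t)\perp T_i$ for $t\in\{0,1\}$.

**Assumption 2** (Anchors, bounds and overlap). Almost surely $Z_1=X_1=1$, $\|Z\|\le L$, $\|X\|\le L$ and $|Y_i(t)|\le1$. Each propensity $e_u=P(T_i=1\mid U=u)$ lies in $[\pi_0,1-\pi_0]$.

**Definition 1** (Model and targets). A model $P\in\mathcal M$ consists of masses $p_u\ge0$ summing to one and $k$ conditional laws satisfying both assumptions. Put $\mu_{tu}=E[Y_i(t)\mid U=u]$ and $\tau_u=\mu_{1u}-\mu_{0u}$. The targets are $\nu_P$, its mean $\bar\tau_P$ and its distribution function $F_P$.

Let $R_i=(T_i,T_iY_i,(1-T_i)Y_i)$. Its class mean $\theta_u$ lies in the compact convex set
$$\Theta=\{(e,v_1,v_0):\ \pi_0\le e\le1-\pi_0,\ |v_1|\le e,\ |v_0|\le1-e\}.$$
Then $\tau_u=\tau(\theta_u)$, where $\tau(e,v_1,v_0)=v_1/e-v_0/(1-e)$ is smooth near $\Theta$. Let $A$ and $B$ have columns $A_u=E[Z\mid U=u]$ and $B_u=E[X\mid U=u]$.

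**Definition 2** (Observable summary). The summary is $S(P)=(S_j(P))_{0\le j\le m}$, where
$$S_j(P)=E[Z\otimes X\otimes R_1\otimes\dots\otimes R_j]=\sum_up_u\,A_u\otimes B_u\otimes\theta_u^{\otimes j}.$$
Its sample version $\widehat S_n$ averages independent vectors of norm at most $\Lambda=2^{(m+1)/2}L^2$.

A *design* is a pair $D=(A,B)$ of real matrices whose first rows consist of ones. Write $\mathcal M(\mathcal K)$ for the models with design in a set $\mathcal K$. A proxy with $d$ levels is coded by the constant $1$ followed by the indicators of levels $2,\dots,d$, so $d=1$ means that it is absent. A design is *interior* if it comes from categorical proxies whose levels have positive probability in every class.

**Definition 3** (Degree and exponent). Let $\mathcal V_{a,b}$ be the set of designs of the form
$$A_u=\frac{\phi(y_u)}{\phi_1(y_u)},\qquad B_u=\frac{\psi(y_u)}{\psi_1(y_u)}.\tag{1}$$
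Here $y_1,\dots,y_k$ are distinct real numbers, $\phi$ and $\psi$ are vectors of real polynomials of degrees at most $a$ and $b$, and the denominators are nonzero. Set
$$\deg D=\min\{a+b:\ D\in\overline{\mathcal V_{a,b}}\},\qquad \ell(D)=2k-1-\deg D.$$

Lagrange interpolation gives $\deg D\le2k-2$, so $\ell(D)\ge1$. Because closures are taken, $\ell(D')\le\ell(D)$ for all $D'$ near $D$.

**Definition 4** (Proxy strength). Let $\alpha_j(P)$ and $\beta_j(P)$, for $j\le k$, be the singular values of $A\operatorname{diag}(\sqrt p)$ and $B\operatorname{diag}(\sqrt p)$, in decreasing order and padded with zeros. With $\ell_{rs}=2k+1-r-s$, put
$$I_P(g)=\max_{\ell_{rs}\le m}\alpha_r(P)\beta_s(P)\,g^{\ell_{rs}},\qquad
\epsilon_P(\delta)=1\wedge\min_{\ell_{rs}\le m}\Big(\frac{\delta}{\alpha_r(P)\beta_s(P)}\Big)^{1/\ell_{rs}}.$$
A ratio with zero denominator is $+\infty$.

## 4 Main results: law stability and estimation

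**Theorem 1** (Design modulus). *Let $\mathcal K$ be a compact set of designs on which $\ell(D)\le\ell$, where $\ell\le m$. There is a constant $C$, depending also on $\mathcal K$, such that all $P,Q\in\mathcal M(\mathcal K)$ satisfy*
$$W_1(\nu_P,\nu_Q)\le C\|S(P)-S(Q)\|^{1/\ell},\qquad|\bar\tau_P-\bar\tau_Q|\le C\|S(P)-S(Q)\|.$$

The masses and effects are unrestricted. The next statement locates the exponent.

**Proposition 1** (Size of the exponent).

1. **(Every design.)** *If $A$ and $B$ have ranks $r$ and $s$, then*
$$\lceil k/r\rceil+\lceil k/s\rceil-1\le\ell(D)\le2k+1-r-s.$$
*In particular, $\ell(D)=1$ if and only if $r=s=k$.*
2. **(Almost every design.)** *If $k\ge3$ and $d_x=d_z=d\ge2$, then outside a closed null set of designs,*
$$\ell(D)\le1+\lfloor(3k-5)/d\rfloor.$$
3. **(Binary proxies.)** *For $d=2$ this bound is an equality almost everywhere, so $\ell(D)=\lfloor3(k-1)/2\rfloor$.*

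For example, take six classes and a single three-level proxy, so that the design is six points in the plane. If they are distinct points of a smooth conic, then $\ell=9$. If they lie on no conic, then $\ell\le8$. The rank is three in both cases.

Theorem 1 restricts both models. Inference without margins needs a bound in which the competing model is arbitrary.

**Theorem 2** (Margin-free modulus). *Let $P,Q\in\mathcal M$ and $\delta>0$ satisfy $\|S(P)-S(Q)\|\le\delta$. Then*
$$W_1(\nu_P,\nu_Q)\le C\epsilon_P(\delta),\qquad|\bar\tau_P-\bar\tau_Q|\le C\min\{1,\delta/I_P(1)\}.$$
*If $0<g\le1$ and $\nu_P$ has no mass in $(t-g,t+g)$, then also*
$$|F_P(t)-F_Q(t)|\le C\min\{1,\delta/I_P(g)\}.$$

At $t=0$ the last bound concerns the population share in classes harmed by treatment. For complete proxies it gives the inverse-gap behaviour that CausalSmith [2026] found for ordered masses.

**Algorithm 1** (Nearest-summary fit). Choose $\widehat P$ to minimize $\|S(Q)-\widehat S_n\|$ over $Q\in\mathcal M$. The restricted fit minimizes over $\mathcal M(\mathcal K)$ for a compact $\mathcal K$. Report the targets of $\widehat P$.

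The criterion is continuous on a compact set of parameters $(p,\theta,A,B)$, so a Borel minimizer exists [Brown and Purves, 1973]. If $P$ belongs to the set searched, then
$$\|S(\widehat P)-S(P)\|\le2\|\widehat S_n-S(P)\|,\qquad E\|\widehat S_n-S(P)\|\le\Lambda/\sqrt n.\tag{2}$$

## 5 Adaptive estimation and confidence sets

**Algorithm 2** (Summary inversion). For $0<\gamma<1$, put $r_{n,\gamma}=\Lambda(1+\sqrt{2\log(1/\gamma)})/\sqrt n$ and
$$\mathcal C_{n,\gamma}=\{\nu_Q:\ Q\in\mathcal M,\ \|S(Q)-\widehat S_n\|\le r_{n,\gamma}\}.$$

**Theorem 3** (Adaptation and honest coverage). *For every $P\in\mathcal M$ and $n\ge1$, the unrestricted fit satisfies the three bounds of Theorem 2 in expectation, with $Q=\widehat P$ and $\delta=n^{-1/2}$. Moreover, with probability at least $1-\gamma$,*
$$\nu_P\in\mathcal C_{n,\gamma}\qquad\text{and}\qquad\operatorname{diam}_{W_1}\mathcal C_{n,\gamma}\le C\epsilon_P(r_{n,\gamma}).$$

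Coverage holds even where $\nu_P$ is not identified. The diameter adjusts to the strength that the proxies actually have.

## 6 Lower bounds and sharp rates

All lower bounds come from sliding the classes along a curve.

**Definition 5** (Curve path). Take an interior design of the form (1) with $a+b\le2k-2$. After an affine change of parameter, $y_u\in(-1,1)$. Put $c_u=1/(k\,\phi_1\psi_1(y_u))$. The map
$$(c,y)\mapsto\Big(\sum_uc_uy_u^j\Big)_{0\le j\le2k-1}$$
has a nonsingular Jacobian, since it is a confluent Vandermonde matrix with rescaled columns. Hence there is a smooth path $(c_u(h),y_u(h))$, $0\le h\le h_0$, along which the last sum increases by $h$ and the others stay constant.

For $0<g\le1$, the model $P_{g,h}$ has masses $p_u(h)=c_u(h)\,\phi_1\psi_1(y_u(h))$ and categorical proxies with design (1) at the nodes $y_u(h)$. Its records are binary, with
$$e_u=\frac{4-gy_u(h)}8,\qquad\mu_{1u}=\frac2{4-gy_u(h)},\qquad\mu_{0u}=\frac12 .$$

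The masses sum to one because $\phi_1\psi_1$ has degree at most $2k-2$. For small $h_0$, the masses stay positive, the nodes stay distinct in $(-1,1)$, and the design stays interior.

Write $\mathcal R_n(\cdot\,;\mathcal P)$ for the minimax expected loss over a class $\mathcal P$. The loss is $W_1$ for $\nu$ and absolute error for scalar targets.

**Theorem 4** (Exact exponent at every interior design). *Let $D$ be an interior design, and let $\mathcal K$ be any sufficiently small closed ball of positive radius around it.*

- **(Enough records.)** *If $m\ge\ell(D)$, then for all $n\ge1$, with constants depending also on $\mathcal K$,*
$$\mathcal R_n(\nu;\mathcal M(\mathcal K))\asymp n^{-1/(2\ell(D))},\qquad\mathcal R_n(\bar\tau;\mathcal M(\mathcal K))\asymp n^{-1/2}.$$
- **(Too few records.)** *If $m<\ell(D)$, then $\mathcal M(\mathcal K)$ contains two models with the same observed law and different average effects.*

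With Proposition 1, this shows that two complete proxies are necessary as well as sufficient for collision-uniform root-$n$ estimation of $\nu_P$. The average effect keeps the root-$n$ rate as soon as $m\ge\ell(D)$.

For the next theorem, fix sequences $1=\alpha_1\ge\dots\ge\alpha_k\ge0$ and $1=\beta_1\ge\dots\ge\beta_k\ge0$, with $\alpha_j=0$ for $j>d_z$ and $\beta_j=0$ for $j>d_x$. Let $\mathcal M(\alpha,\beta)$ contain the models with $\alpha_j(P)\ge\alpha_j$ and $\beta_j(P)\ge\beta_j$ for all $j$. Let $\mathcal M_g(\alpha,\beta)$ be the subclass where $\nu_P$ has no mass in $(-g,g)$. Define $I$ and $\epsilon$ from $(\alpha,\beta)$ as in Definition 4.

**Theorem 5** (Sharp dependence on proxy strength). *There is $c_0>0$ such that, uniformly over $n\ge1$, $\alpha_2,\beta_2\le c_0$ and $0<g\le c_0$,*
$$\mathcal R_n(\nu;\mathcal M(\alpha,\beta))\asymp\epsilon(n^{-1/2}),$$
$$\mathcal R_n(\bar\tau;\mathcal M(\alpha,\beta))\asymp1\wedge\frac1{\sqrt n\,I(1)},\qquad
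\mathcal R_n(F(0);\mathcal M_g(\alpha,\beta))\asymp1\wedge\frac1{\sqrt n\,I(g)}.$$
*The unrestricted fit attains all three rates.*

The same arguments give the value of side information in a Gaussian mixture.

**Corollary 1** (Gaussian mixtures with proxies). *Replace the records by one observation $Y\mid U\sim N(\tau_U,1)$, with $|\tau_u|\le1$, conditionally independent of the proxies. The $W_1$ rates of Theorems 4 and 5 hold with $m$ set to $2k-1$.*

Thus the Gaussian rate is $n^{-1/(4k-2)}$ with no proxy, $n^{-1/(2k)}$ with one complete proxy, and $n^{-1/2}$ with two.

## 7 Discussion, extensions, and open questions

Assumption 1 makes both proxies independent of treatment given the class. In proximal applications $Z$ may influence an index treatment. The rank-based upper bound survives this change.

**Proposition 2** (Treatment-dependent reference proxy). *Modify Assumption 1 so that $Z$ and the first record form a single block, with $Z\perp Y_1\mid(T_1,U)$. Let $A^t$ have columns $E[Z\mid U=u,T_1=t]$. Suppose the moments*
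$$E[\mathbf 1\{T_1=t\}\,(1,Y_1)\otimes Z\otimes X\otimes R_2\otimes\dots\otimes R_j],\qquad t\in\{0,1\},\ 1\le j\le m,$$
*differ by at most $\delta$ between $P$ and $Q$. Suppose also that the singular values satisfy $\sigma_r(A^t(P))\ge\alpha>0$ for both $t$ and $\sigma_s(B(Q))\ge\beta>0$, and that $\ell_{rs}\le m$. Then*
$$W_1(\nu_P,\nu_Q)\le C\Big(\frac\delta{\alpha\beta}\Big)^{1/\ell_{rs}},\qquad|\bar\tau_P-\bar\tau_Q|\le\frac{C\delta}{\alpha\beta}.$$

The case $m=1$, $r=s=k$ is the setting of CausalSmith [2026], after rescaling and appending a constant coordinate to $Z$.

### 7.1 Open questions

The exact design exponent and the margin-free modulus are proved only for baseline proxies. The constant in Theorem 1 comes from compactness and is not explicit. The upper bound $k$ on the number of classes is supplied, and Algorithm 1 is a nonconvex program. With three or more proxies, curves still give lower bounds, but this paper does not identify the invariant that gives the exact exponent.

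# Appendices

## A Extrapolation lemmas

Fix two models $P,Q$. Index their classes by disjoint sets $\mathcal I_P,\mathcal I_Q$ with union $\mathcal I$. Put $q_v=p_v$ on $\mathcal I_P$ and $q_v=-p_v$ on $\mathcal I_Q$. For a unit vector $x\in\mathbb R^3$, let $y_v=x^\top\theta_v$, so that $|y_v|\le\sqrt2$. For complex $z$ different from every $y_v$, set
$$\rho=\min_v|z-y_v|,\qquad w_v=\frac\rho{z-y_v},\qquad\Delta(f)=\sum_{v\in\mathcal I}q_vf_vA_vB_v^\top .$$
Then $0<|w_v|\le1$.

If $\|S(P)-S(Q)\|\le\delta$, then $\|\Delta(y^j)\|\le\delta$ for $j\le m$. Since $|z|+1\le\rho+3$, the binomial theorem gives
$$\|\Delta(w^{-j})\|\le\delta(1+3/\rho)^j,\qquad0\le j\le m.\tag{3}$$
The task is to pass from these nonpositive powers of $w$ to the first power. Lemma 1 shows why this suffices.

**Lemma 1** (From resolvents to effect laws). *Let $1\le\ell\le2k-1$. Suppose $|\Delta(w)_{11}|\le\eta(1+3/\rho)^\ell$ for all $x$ and $z$. Then $W_1(\nu_P,\nu_Q)\le C\eta^{1/\ell}$ and $|\bar\tau_P-\bar\tau_Q|\le C\eta$. If $0<g\le1$ and $\nu_P$ has no mass in $(t-g,t+g)$, then $|F_P(t)-F_Q(t)|\le C\eta g^{-\ell}$.*

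*Proof.* Let $\xi=\sum_vq_v\delta_{\theta_v}$.

1. Write $\omega=\|\omega\|x$ and $\rho_0=1/(1+\|\omega\|)$. Consider the union of the discs of radius $\rho_0$ around the $y_v$. Its boundary has length at most $4\pi k\rho_0$. On the boundary, $\rho=\rho_0$ and $|e^{i\|\omega\|z}|\le e$. By the anchors, $\Delta(w)_{11}=\rho\sum_vq_v/(z-y_v)$. Cauchy's formula therefore gives
$$\Big|\int e^{i\omega^\top\theta}d\xi\Big|=\Big|\frac1{2\pi\rho_0}\oint e^{i\|\omega\|z}\Delta(w)_{11}\,dz\Big|\le C\eta(1+\|\omega\|)^\ell.\tag{4}$$
On $\Theta$, the function $\tau$ agrees with a smooth compactly supported function. Fourier inversion and (4) give $|\bar\tau_P-\bar\tau_Q|\le C\eta$.

2. Suppose $t$ is at distance at least $\sigma\in(0,4]$ from both supports. Consider classes of positive mass with $\tau_u<t<\tau_v$. Since $\tau$ is Lipschitz, $\|\theta_u-\theta_v\|\ge c\sigma$. Put
$$f_{uv}(\theta)=\frac12+\frac12\exp\Big(i\pi\frac{\langle\theta-\theta_u,\theta_v-\theta_u\rangle}{\|\theta_v-\theta_u\|^2}\Big),\qquad f=1-\prod_{\tau_u<t}\Big(1-\prod_{\tau_v>t}f_{uv}\Big).$$
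Then $f$ equals $1$ at the classes below $t$ and $0$ at those above. It is a combination of exponentials with frequencies at most $C/\sigma$ and total absolute coefficient at most $C$. By (4),
$$|F_P(t)-F_Q(t)|\le C\eta\sigma^{-\ell}.\tag{5}$$

3. We have $W_1=\int|F_P-F_Q|$. The integrand is constant on each of the at most $2k-1$ gaps of the combined support, and it vanishes elsewhere. Apply (5) at the midpoint of a gap of length $\sigma$. That gap contributes at most $\sigma\min\{1,C\eta\sigma^{-\ell}\}\le C\eta^{1/\ell}$.

4. For the last claim, each of $(t-g,t)$ and $(t,t+g)$ contains a point at distance at least $g/(2k+2)$ from both supports. Apply (5) at these two points. The claim follows because $F_Q$ is monotone and $F_P$ is constant between them. ∎

**Lemma 2** (Extrapolation at a design). *Let $\mathcal K$ be a compact set of designs on which $\ell(D)\le\ell$. There is a constant $C_{\mathcal K}$ such that, for any two designs in $\mathcal K$, all real $q_v,y_v$ and all $z$,*
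$$\|\Delta(w)\|\le C_{\mathcal K}\max_{0\le j\le\ell}\|\Delta(w^{-j})\|.$$

*Proof.* Suppose not. Take a sequence of instances that strictly violate the inequality with constants tending to infinity. By continuity we may take the $y_v$ distinct. We suppress the sequence index and pass to subsequences freely. Let the two designs converge to $(\bar A,\bar B)$ and $(\bar A',\bar B')$ in $\mathcal K$.

1. **Annihilators.** An annihilator of order $N$ for $A$ is a matrix polynomial
$$\mathsf L(t)=t^N\mathrm{Id}-\sum_{j<N}t^jC_j\qquad\text{with}\qquad\mathsf L(w_u)A_u=0\ \text{ for all }u\in\mathcal I_P.$$
Let $K_N\in[0,\infty]$ be the infimum of $\max_j\|C_j\|$ over these. Then $K_0=\infty$. Also $K_k\le2^k$, using $\chi(t)\mathrm{Id}$ with $\chi(t)=\prod_{u\in\mathcal I_P}(t-w_u)$. Assume that each $K_N$ converges in $[0,\infty]$, and let $N_A\in\{1,\dots,k\}$ be the least $N$ with a finite limit. Define $N_B$ in the same way, and define $N_{A'},N_{B'}$ from $\mathcal I_Q$.

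2. **A polynomial with small top coefficients.** Put $N=N_A-1$ and $a=k-N_A$. For $c\in\mathbb C^{\mathcal I_P}$ let $M_j=\sum_uc_uw_u^jA_u$. Suppose $\|M_N\|\le K\|(M_j)_{j<N}\|$ for all $c$. Then $M_N$ is a linear function of $(M_j)_{j<N}$ of norm at most $K$, and so $K_N\le K$. Since $K_N\to\infty$, we can choose $c$ with
$$\|M_N\|\to1,\qquad M_j\to0\quad(j<N).$$
After a small perturbation, every $c_u$ is nonzero. Define
$$\Phi(t)=\sum_uc_uA_u\prod_{v\in\mathcal I_P\setminus\{u\}}(t-w_v)=\chi(t)\sum_{j\ge0}M_jt^{-j-1}.$$
Each $\Phi(w_u)$ is a nonzero multiple of $A_u$. The coefficients of $\chi$ are bounded. Hence the coefficients of $\Phi$ above degree $a$ tend to zero, while the coefficient of degree $a$ has norm tending to one. Rescale $\Phi$ so that its largest coefficient has norm one. It then converges to a nonzero polynomial vector $\bar\Phi$ of degree at most $a$.

3. **Lowering the degree.** Fix an invertible matrix $\Gamma$ such that no coordinate of $\Gamma\bar\Phi$ vanishes identically. By Hurwitz's theorem, each coordinate of $\Gamma\Phi$ has at most $a$ roots that stay bounded, and its other roots $\varrho$ tend to infinity. Divide that coordinate by the factors $1-t/\varrho$ of the escaping roots. Their product tends to $1$ uniformly on the unit disc. Applying $\Gamma^{-1}$ gives a polynomial vector $\Phi^*$ of degree at most $a$ with
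$$\Phi^*(w_u)=(\mathrm{Id}+o(1))\,\Phi(w_u).$$

4. **A real curve.** The function $\phi^*(y)=(z-y)^a\,\Phi^*(\rho/(z-y))$ is a polynomial vector of degree at most $a$. It satisfies $\phi^*(y_u)=\lambda_u(\bar A_u+o(1))$ with complex $\lambda_u\ne0$. Multiply it by a unimodular constant so that $|\operatorname{Re}\lambda_u|\ge|\lambda_u|\sin(\pi/2k)$ for all $u$. Let $\phi$ have the real parts of its coefficients. Then $\phi(y_u)/\phi_1(y_u)\to\bar A_u$.

   Steps 2–4 apply to $B$ at the same nodes. Hence $(\bar A,\bar B)\in\overline{\mathcal V_{k-N_A,\,k-N_B}}$, and so $\deg(\bar A,\bar B)\le2k-N_A-N_B$. Treating the second design likewise gives
$$N_A+N_B\le\ell+1,\qquad N_{A'}+N_{B'}\le\ell+1.$$

5. **Crossing.** Adding these inequalities shows that $N_A+N_{B'}\le\ell+1$ or $N_{A'}+N_B\le\ell+1$. By symmetry assume the first, and put $N^*=N_A+N_{B'}$. Take annihilators $\mathsf L$ for $A$ and $\mathsf R$ for $B'$, of these orders and with bounded coefficients. Then
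$$\sum_{v\in\mathcal I}q_vw_v^{1-N^*}\,\mathsf L(w_v)A_vB_v^\top\mathsf R(w_v)^\top=0,$$
because every term vanishes. Expanding expresses $\Delta(w)$ through the matrices $\Delta(w^{-j})$ with $0\le j\le N^*-1\le\ell$, multiplied on both sides by bounded matrices. This contradicts the choice of the sequence. ∎

The next lemma places no condition on the second model.

**Lemma 3** (One-sided extrapolation). *Let $\tilde A_v\in\mathbb R^r$ and $\tilde B_v\in\mathbb R^s$, for $v\in\mathcal I$, satisfy*
$$\sum_{v\in\mathcal I_P}\tilde A_v\tilde A_v^\top=\mathrm{Id},\qquad\sum_{v\in\mathcal I_P}\tilde B_v\tilde B_v^\top=\mathrm{Id}.$$
*Put $\ell=\ell_{rs}$, $\tilde\Delta(f)=\sum_{v\in\mathcal I}f_v\tilde A_v\tilde B_v^\top$ and $\zeta(z)=\eta(1+3/\rho)^\ell$. Suppose $\|\tilde\Delta(w^{-j})\|\le\zeta(z)$ for all $z$ and $0\le j\le\ell$. There is a constant $C_k$, depending only on $k$, such that*
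$$\zeta(z)\le1/C_k\quad\Longrightarrow\quad\|\tilde\Delta(w)\|\le C_k\zeta(z).$$

*Proof.* Constants in this proof depend only on $k$. Let $E(z)=\max_{0\le j<2k}\|\tilde\Delta(w^j)\|$. Steps 1–4 show that $E(z)\le C\zeta(z)$ whenever $E(z)\le1$ and $\zeta(z)$ is small enough.

1. **Pivots.** By the Cauchy–Binet formula, some set $\mathcal J\subset\mathcal I_P$ of size $r$ has $\det(\tilde A_i)_{i\in\mathcal J}^2\ge2^{-k}$. This submatrix has norm at most one. Its dual basis $(g_i)_{i\in\mathcal J}$ therefore satisfies $\|g_i\|\le C$. Put $\Omega=\mathcal I\setminus\mathcal J$, a set of size $2k-r$.

2. **An adapted norm.** Choose $\varepsilon>0$ with $\varepsilon\sum_v\|\tilde B_v\|^2\le1$. Give $\mathbb C^\Omega$ the Hilbert norm
$$\|f\|_*^2=\sum_{v\in\Omega\cap\mathcal I_P}|f_v|^2+\sum_{j=0}^{2k-1}\Big\|\sum_{v\in\Omega}w_v^jf_v\tilde A_v\Big\|^2+\varepsilon\sum_{v\in\Omega}|f_v|^2.$$
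Let $W$ be multiplication by $w$. The identity $\prod_{v\in\mathcal I}(w-w_v)=0$ writes $w^{2k}$ as a bounded combination of lower powers, so $\|W\|_*\le C$.

   Define $J:\mathbb C^s\to\mathbb C^\Omega$ by $(Jh)_v=\tilde B_v^\top h$. Then
$$\sum_{v\in\Omega}w_v^j(Jh)_v\tilde A_v=\tilde\Delta(w^j)h-\sum_{i\in\mathcal J}w_i^j\tilde A_i\tilde B_i^\top h.$$
Since $E(z)\le1$, this gives $\|Jh\|_*\le C\|h\|$. Taking $j=0$ and applying $g_i^\top$ gives $|\tilde B_i^\top h|\le C\zeta\|h\|+C\|Jh\|_*$ for $i\in\mathcal J$. Hence
$$\|h\|^2=\sum_{v\in\mathcal I_P}|\tilde B_v^\top h|^2\le C\zeta^2\|h\|^2+C\|Jh\|_*^2.$$
For small $\zeta$ we obtain $c\|h\|\le\|Jh\|_*\le C\|h\|$.

3. **A bounded annihilator on $\Omega$.** Let $\Pi$ be the $*$-orthogonal projection onto the range of $J$. Its kernel has dimension $2k-r-s=\ell-1$. The operator $K=(\mathrm{Id}-\Pi)W$ maps into this kernel. By the Cayley–Hamilton theorem, $K$ is annihilated by
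$$\chi(t)=t\det(t-K|_{\ker\Pi}),$$
which is monic of degree $\ell$ and has bounded coefficients. The telescoping identity
$$W^j-K^j=\sum_{i<j}W^i\,\Pi W\,K^{j-1-i}$$
shows that $\chi(W)=\sum_{i<\ell}W^i\Pi G_i$ with $\|G_i\|_*\le C$. By Step 2, $\Pi G_iJ=JG_i'$ with $\|G_i'\|\le C$. Therefore $W^\ell J=\sum_{j<\ell}W^jJC_j$ with $\|C_j\|\le C$. Writing $\mathsf R(t)=t^\ell\mathrm{Id}-\sum_{j<\ell}t^jC_j$, this says that
$$\tilde B_v^\top\mathsf R(w_v)=0\qquad(v\in\Omega).$$

4. **A recurrence.** For $i\in\mathcal J$ and every integer $j$,
$$\sum_{v\in\mathcal I}w_v^j\,(w_v-w_i)\,(g_i^\top\tilde A_v)\,\tilde B_v^\top\mathsf R(w_v)=0.$$
Terms in $\Omega$ vanish by Step 3, terms in $\mathcal J\setminus\{i\}$ vanish by duality, and the term $v=i$ has a zero factor. So the rows $g_i^\top\tilde\Delta(w^j)$ satisfy a monic recurrence of order $\ell+1$ with bounded coefficients. The $\ell+1$ rows with $-\ell\le j\le0$ have norm at most $C\zeta$. The same then holds for $0<j<2k$. Since $\sum_i\tilde A_ig_i^\top=\mathrm{Id}$, we get $E(z)\le C\zeta(z)$.

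5. **Continuity.** Take $C_k$ so large that $\zeta\le1/C_k$ is small enough for Step 2 and makes this bound at most $1/2$. Move $z$ vertically away from the real axis. Along the ray, $\zeta$ does not increase, so the continuous function $E$ takes no value in $(1/2,1]$. At infinity all $w_v$ tend to the same unimodular number, so $E\to\|\tilde\Delta(1)\|\le1/C_k<1$. Thus $E\le1/2$ on the whole ray, and Step 4 applies at $z$. ∎

## B Proofs of the main results

*Proof of Theorem 1.* Lemma 2 and (3) give the hypothesis of Lemma 1 with $\eta=C_{\mathcal K}\|S(P)-S(Q)\|$. ∎

*Proof of Proposition 1.*

1. On $\overline{\mathcal V_{a,b}}$ the two ranks are at most $a+1$ and $b+1$. This gives the upper bound.

   For the lower bound, fix any distinct nodes and put $a=k-\lceil k/r\rceil$. Seek $\phi$ of degree at most $a$, with coefficients in the column space of $A$, such that $\phi(y_u)\in\mathbb RA_u$ for all $u$. There are $r(a+1)>k(r-1)$ unknowns and $k(r-1)$ linear equations, so a nonzero solution exists. It vanishes at no more than $a$ nodes. Add $\varepsilon$ times a polynomial of degree at most $a$ that equals $A_u$ at those nodes, and let $\varepsilon\to0$. Do the same for $B$. This gives $\deg D\le2k-\lceil k/r\rceil-\lceil k/s\rceil$.

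2. The set $\mathcal V_{a,b}$ is the image of a semialgebraic set of dimension $d(a+b+2)+k$ under a rational map. The map is unchanged by rescaling $\phi$, by rescaling $\psi$, and by Möbius reparametrization. For $k\ge3$ these act locally freely, so every fibre has dimension at least five. Thus
$$\dim\overline{\mathcal V_{a,b}}\le d(a+b+2)+k-5.$$
The space of designs has dimension $2k(d-1)$. Discard the finitely many closures with $a+b\le2k-2$ that have smaller dimension. Every remaining design satisfies $d(\deg D+2)+k-5\ge2k(d-1)$, which is $d(\ell(D)-1)\le3k-5$.

3. For $d=2$, take the second coordinates of the $A_u$ as nodes. They are distinct almost everywhere, and then $a=1$. Part 1 gives $b=\lfloor k/2\rfloor$ at these nodes. Hence $\ell(D)\ge2k-2-\lfloor k/2\rfloor=\lfloor3(k-1)/2\rfloor$. ∎

*Proof of Theorem 2.* Fix $r,s$ with $\ell_{rs}\le m$ and $\alpha_r\beta_s>0$, where the singular values are those of $P$.

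The matrix $\operatorname{diag}(\sqrt p)A^\top$ sends the first basis vector $\mathbf e_1$ to the unit vector $\sqrt p$. Its top $r$ left singular vectors span a space that contains $r-1$ orthonormal vectors orthogonal to $\sqrt p$. These have preimages of norm at most $1/\alpha_r$. Since $\alpha_r\le L$, there is a $d_z\times r$ matrix $G$ with first column $\mathbf e_1$ and $\|G\|\le C/\alpha_r$ such that $\operatorname{diag}(\sqrt p)A^\top G$ has orthonormal columns. Construct $H$ from $B$ in the same way.

Put $\tilde A_v=\operatorname{sign}(q_v)\sqrt{p_v}\,G^\top A_v$ and $\tilde B_v=\sqrt{p_v}\,H^\top B_v$. Then $\tilde\Delta=G^\top\Delta H$ and $\tilde\Delta_{11}=\Delta_{11}$. By (3), Lemma 3 applies with $\eta=C\delta/(\alpha_r\beta_s)$. Where $\zeta(z)>1/C_k$, use instead $|\Delta(w)_{11}|\le2\le2C_k\zeta(z)$. So Lemma 1 applies with $2C_k\eta$. Minimize over $r,s$ and use the boundedness of the targets. ∎

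*Proof of Theorem 3.* Each bound in Theorem 2 is concave and nondecreasing in $\delta$. The risk bounds follow from (2) and Jensen's inequality.

Changing one unit changes $\|\widehat S_n-S(P)\|$ by at most $2\Lambda/n$. By the bounded-differences inequality, this norm is at most $r_{n,\gamma}$ with probability at least $1-\gamma$. On that event $\nu_P\in\mathcal C_{n,\gamma}$, and every retained $Q$ has $\|S(Q)-S(P)\|\le2r_{n,\gamma}$. Theorem 2 bounds the diameter. ∎

The lower bounds use the two-point inequality [Tsybakov, 2009, Theorem 2.2]. If two one-unit laws have $\chi^2$ divergence at most $C/n$, then every estimator has, under one of them, expected loss at least $e^{-C}/8$ times the distance between their targets.

*Proof of Theorem 4.* A small ball $\mathcal K$ consists of interior designs with exponent at most $\ell=\ell(D)$. For $m\ge\ell$, Theorem 1 and (2) give the upper bounds for the restricted fit.

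The interior of $\mathcal K$ meets some $\mathcal V_{a,b}$ with $a+b=\deg D$. Build $P_{g,h}$ from a design in this intersection, with $h_0$ so small that the designs stay in $\mathcal K$.

1. **Derivative along the path.** For smooth $f$, the derivative of $\sum_uc_u(h)f(y_u(h))$ is linear in the values of $f$ and $f'$ at the nodes. On polynomials of degree at most $2k-1$ it returns the coefficient of $y^{2k-1}$. It is therefore the divided difference
$$\frac d{dh}\sum_uc_uf(y_u)=f[y_1,y_1,\dots,y_k,y_k].\tag{6}$$
Its absolute value is at most $\sup_{[-1,1]}|f^{(2k-1)}|$.

2. **Observed laws.** The four probabilities of a record $(T_i,Y_i)$ are affine in $gy_u$. So each observable outcome has probability $\sum_uc_u\kappa(y_u)$, where
$$\kappa(y)=\kappa_Z(y)\,\kappa_X(y)\,\kappa_R(gy).$$
Here $\kappa_Z$ equals $\phi_j$ for level $j\ge2$ and $\phi_1-\sum_{j\ge2}\phi_j$ for level $1$. The factor $\kappa_X$ is defined likewise from $\psi$, and $\kappa_R$ is a polynomial of degree at most $m$.

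   In the Leibniz expansion of $\kappa^{(2k-1)}$, every nonzero term puts at least $2k-1-a-b=\ell$ derivatives on $\kappa_R(gy)$. If $m<\ell$, the observed law therefore does not depend on $h$. Otherwise, since all outcome probabilities are bounded below,
$$\chi^2(P_{g,h}\,\|\,P_{g,0})\le Ch^2g^{2\ell}.$$

3. **Effect laws.** Let $\lambda_h=\sum_up_u(h)\delta_{y_u(h)}$. This law determines $(c(h),y(h))$ up to order, so $\lambda_{h_0}\ne\lambda_0$. The effect is $2/(4-gy)-1/2$, whose derivative in $y$ is at least $2g/25$. Hence
$$W_1(\nu_{P_{g,h_0}},\nu_{P_{g,0}})\ge\tfrac{2g}{25}W_1(\lambda_{h_0},\lambda_0)=cg.\tag{7}$$
Taking $g=n^{-1/(2\ell)}$ gives the lower bound for $\nu$.

4. **Average effects.** Put $y_*=4/g$. The function $\phi_1\psi_1(y)\{2/(4-gy)-1/2\}$ equals $(2/g)\,\phi_1\psi_1(y_*)/(y_*-y)$ plus a polynomial of degree at most $2k-2$. By (6),
$$\frac d{dh}\bar\tau_{P_{g,h}}=\frac2g\,\phi_1\psi_1(y_*)\prod_u(y_*-y_u(h))^{-2}.\tag{8}$$
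Fix $g$ with $\phi_1\psi_1(4/g)\ne0$. The average effect then moves by at least $ch$. Taking $h=h_0/\sqrt n$ gives the lower bound for $\bar\tau$. Taking $h=h_0$ gives the claim for $m<\ell$. ∎

*Proof of Theorem 5.* The upper bounds follow from Theorem 3. For the lower bounds, fix nodes $-1<y_1<0<y_2<\dots<y_k<1$. Set
$$\phi_1=1,\qquad\phi_j(y)=1/d_z+K\alpha_jy^{j-1}\quad(2\le j\le d_z),$$
with $\alpha_j=0$ for $j>k$, and define $\psi$ from $\beta$ and $d_x$ in the same way. Since $\phi_1\psi_1=1$, the masses and nodes of Definition 5 do not depend on $(\alpha,\beta)$. Take $h_0$ so small that no node reaches zero.

1. **Membership.** Let $V_h=(\sqrt{p_u(h)}\,y_u(h)^{j-1})_{j,u\le k}$ and $K=2/\min_h\sigma_k(V_h)$. Take $c_0\le1/(2kK\max\{d_x,d_z\})$. Then all level probabilities are at least $1/(2\max\{d_x,d_z\})$.

   Subtract $1/d_z$ times the first row of $A\operatorname{diag}(\sqrt p)$ from the other rows. This operation has norm at most $2$. Up to zero rows, the result is $\operatorname{diag}(1,K\alpha_2,\dots,K\alpha_k)V_h$. Hence $\alpha_j(P_{g,h})\ge\alpha_j$ for $j\ge2$, and the anchor gives this for $j=1$. The same holds for $\beta$.

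2. **Divergence.** On $[-1,1]$ we have $|\kappa_Z^{(r-1)}|\le C\alpha_r$ and $|\kappa_X^{(s-1)}|\le C\beta_s$ for $r,s\le k$, and higher derivatives vanish. The corresponding Leibniz term of $\kappa^{(2k-1)}$ puts $\ell_{rs}$ derivatives on $\kappa_R(gy)$. Hence $|\kappa^{(2k-1)}|\le CI(g)$, and (6) gives
$$\chi^2(P_{g,h}\,\|\,P_{g,0})\le Ch^2I(g)^2.$$
So the two-point inequality applies with $h=h_0\min\{1,1/(\sqrt nI(g))\}$.

3. **Targets.** For $\nu$, take $g=\epsilon(n^{-1/2})$. Then $I(g)\le n^{-1/2}$, so $h=h_0$ and (7) applies. For $\bar\tau$, take $g=1$ and use (8).

   Finally, $F_{P_{g,h}}(0)=p_1(h)$. Apply (6) to a function that equals $1$ near $y_1$ and $0$ near the other nodes. This gives
$$p_1'(h)=2\prod_{u>1}(y_u-y_1)^{-2}\sum_{u>1}(y_u-y_1)^{-1}\ge c.$$
All effects have absolute value at least $c_1g$ for some $c_1\in(0,1)$. Decrease $c_0$ so that $c_0\le c_1$. For a margin $g\le c_0$, use the path at scale $g/c_1$ and note that $I(g/c_1)\le CI(g)$. ∎

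*Proof of Corollary 1.* The Hermite polynomials satisfy $E[H_j(Y)\mid U=u]=\tau_u^j$. Use the summary $(E[Z\otimes X\,H_j(Y)])_{j\le2k-1}$, whose empirical error has mean at most $C/\sqrt n$. Appendix A applies with $\theta_u=\tau_u$, and this gives the upper bounds.

For the lower bounds, set $\tau_u=gy_u(h)$. Replace $\kappa_R(gy)$ by $\varphi(t-gy)$, where $\varphi$ is the standard normal density. For $|y|\le1$ and $j\le2k-1$,
$$|\partial_y^j\varphi(t-gy)|\le Cg^je^{2|t|}\varphi(t),\qquad\varphi(t-gy)\ge ce^{-|t|}\varphi(t).$$
Since $e^{5|t|}\varphi(t)$ is integrable, both $\chi^2$ bounds persist. The effect laws at $h=0$ and $h=h_0$ are at distance $gW_1(\lambda_{h_0},\lambda_0)$. ∎

*Proof of Proposition 2.* Write $\ell=\ell_{rs}$.

1. **An interpolation bound.** Suppose a signed measure $\xi$ on $\Theta$ has at most $N$ atoms, and its moments of order below $N$ are at most $\eta$ in absolute value. We claim that $|\int G\,d\xi|\le C\eta\|G\|_{C^{N-1}}$.

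   This is clear for $N=1$. Otherwise choose an atom $\theta^0$ and write
$$G(\theta)=G(\theta^0)+\sum_i(\theta-\theta^0)_i\int_0^1\partial_iG(\theta^0+t(\theta-\theta^0))\,dt.$$
Each measure $(\theta-\theta^0)_i\,\xi$ has at most $N-1$ atoms, so induction applies.

2. **Dual vectors.** Apply the Cauchy–Binet formula to the top $s$ right singular vectors of $B(Q)$. It gives $s$ columns of $B(Q)$ with least singular value at least $c\beta$. They have dual vectors $h_j$ of norm at most $C/\beta$. Replace one $h_j$ by $\mathbf e_1$ minus the sum of the others. By the anchor, duality is preserved, and now $\sum_jh_j^\top B_v=1$ for every $v\in\mathcal I$.

   In the same way, for each $t$, take vectors $g_{ti}$ dual to $r$ columns of $A^t(P)$, with norms at most $C/\alpha$ and sum $\mathbf e_1$.

3. **Decomposition.** Let $f$ be smooth on $[-2,2]$. Then
$$\int f\,d(\nu_P-\nu_Q)=\sum_j\sum_vq_v(h_j^\top B_v)f(\tau_v).$$
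For each selected class $j$, write
$$f(\tau_v)=f(\tau_j)+f_j(\tau_v)\{(\mu_{1v}-\mu_{1j})-(\mu_{0v}-\mu_{0j})\},\qquad\|f_j\|_{C^{\ell-1}}\le\|f\|_{C^\ell}.$$
The constant term contributes at most $C\delta\|f\|_\infty/\beta$, and $\alpha\le C$. Let $e^t(\theta)$ be the probability of arm $t$. The other terms are, up to sign, integrals of $f_j(\tau(\theta))/e^t(\theta)$ against the measures
$$\xi_{tij}=\sum_vq_v\,e^t(\theta_v)\,(\mu_{tv}-\mu_{tj})\,(g_{ti}^\top A_v^t)\,(h_j^\top B_v)\,\delta_{\theta_v}.$$
The weights of $\xi_{tij}$ vanish at $s$ classes of $Q$ and $r-1$ classes of $P$, which leaves at most $\ell$ atoms. Its moments of order below $\ell$ are contractions of the stated moment differences, so they are at most $C\delta/(\alpha\beta)$. Step 1 gives
$$\Big|\int f\,d(\nu_P-\nu_Q)\Big|\le\frac{C\delta}{\alpha\beta}\|f\|_{C^\ell}.$$

The choice $f(t)=t$ bounds the average effect. A smooth step function gives (5), and Step 3 of Lemma 1 then bounds $W_1$. ∎
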